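# Revisable Belief in Arithmetic: A Solovay Theorem for Conditional Doxastic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Doxastic Logic $\mathsf{CDL}$ combines the AGM laws of belief revision with full introspection. We give its language an arithmetical meaning. An agent starts from Peano Arithmetic $\mathsf{PA}$ and adds, in $\omega$ stages, the true statements about what the previous stage cannot prove. She revises by discarding the stages that contradict the input. We prove that the principles of conditional belief that $\mathsf{PA}$ verifies for this agent are exactly the theorems of a theory $\mathsf{ACDL}$, obtained by replacing three schemes of $\mathsf{CDL}$. One further scheme yields the principles that are always true. Both logics are PSPACE-complete. Conditional belief defines every modality of Japaridze's provability logic $\mathsf{GLP}$ and is not definable from these modalities. The completeness theorems extend to the justification terms of Baltag, Renne, and Smets, when terms are read as derivations from believed premises.

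## 1 Introduction

*Justified Conditional Doxastic Logic* $\mathsf{JCDL}$ was proposed by Baltag, Renne, and Smets [3] to describe an agent who has proof-like reasons for her beliefs and revises them according to the AGM theory [1]. Its modal core is the logic $\mathsf{CDL}$ [4, 7], in which $B^\psi\varphi$ says that $\varphi$ is believed after revision by $\psi$. The semantics in [3] uses possible worlds, as does later work on conditionals with justifications [9]. Justification Logic itself began with a different kind of result: Artemov's theorem that the Logic of Proofs is complete for actual proofs in arithmetic [2]. We ask for such a theorem about revision. What is the logic of an introspective agent who reasons by arithmetical proofs and can revise her premises?

It cannot be $\mathsf{CDL}$. By Gödel's second theorem, an agent may consistently suppose that her own background theory is inconsistent, and that revision destroys some of her beliefs about herself. The problem is to determine exactly how much introspection survives. We solve it for the agent obtained from $\mathsf{PA}$ by iterating negative introspection (Theorems 3.4 and 3.5).

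The closest earlier results belong to provability logic. Solovay [20] axiomatized provability in $\mathsf{PA}$. Japaridze [14] and Ignatiev [13] treated hierarchies of provability predicates, with a separate modality for each level. Feferman [10] introduced the device of retreating to a consistent fragment, and Visser [21] and Shavrukov [19] studied its unconditional modal logic. Guaspari and Solovay [12] compared sentences by the order of their proofs. Our connective compares sentences across all levels of a hierarchy, and it may be nested freely in both arguments. We know of no published arithmetical completeness theorem for nested AGM conditionals.

We begin with the semantics.

## 2 The introspective hierarchy

The letters $A$ and $C$ range over arithmetical sentences. Quantifier classes are taken up to equivalence in $\mathsf{PA}$.

**Definition 2.1 (Stages).** Let $T_0=\mathsf{PA}$. For $n\geq1$, let $T_n$ be $\mathsf{PA}$ together with all true $\Pi_n$ sentences. A *$0$-proof* is a $\mathsf{PA}$-proof. For $n\geq 1$, an *$n$-proof* of $A$ consists of a true $\Pi_n$ sentence $\pi$ and a $\mathsf{PA}$-proof of $\pi\to A$. We write $[n]A$ for the usual $\Sigma_{n+1}$ sentence saying that $A$ has an $n$-proof, and $\langle n\rangle A$ for $\neg[n]\neg A$.

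We use the following standard facts [5, 13], which hold for each $n$.

- **(F1)** If $\mathsf{PA}\vdash A$, then $\mathsf{PA}\vdash[n]A$. Also, $\mathsf{PA}$ proves that $[n]$ distributes over implication, and it proves Löb's principle $\langle n\rangle A\to\langle n\rangle(A\land[n]\neg A)$.
- **(F2)** $\mathsf{PA}\vdash[n]A\to[n+1]A$.
- **(F3)** $\mathsf{PA}\vdash A\to[n]A$ for every $\Sigma_{n+1}$ sentence $A$.

**Remark 2.2 (Introspection).** $T_{n+1}$ is axiomatized over $T_n$ by the true sentences $\neg[n]A$ (compare [15]). Indeed, these sentences are $\Pi_{n+1}$. Conversely, if $\pi$ is a true $\Pi_{n+1}$ sentence, then $\langle n\rangle\pi$ is true and implies $\pi$ by (F3). So the hierarchy is exactly what iterated negative introspection produces from $\mathsf{PA}$. In particular, introspection itself forces the stages after $T_0$ to be non-effective.

**Definition 2.3 (Revision and rank).** Given $A$ and $C$, let $k$ be least such that their standard prenex forms are both $\Sigma_k$. Define
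$$\mathrm{Bel}(A,C)\;:=\;[0](A\to C)\;\lor\;\bigvee_{n\leq k}\big(\langle n\rangle A\land[n](A\to C)\big).$$
For a model $M$ of $\mathsf{PA}$, the *rank* $r_M(A)$ is the least standard $n$ with $M\models[n]\neg A$, or $\infty$ if there is none.

A sentence of higher rank survives more stages, and so it is more plausible. By (F1) and (F2), we have $r_M(\bot)=0$ and $r_M(A\lor C)=\max\{r_M(A),r_M(C)\}$. The next theorem shows that the bound $k$ in the definition loses nothing.

**Theorem 2.4 (Belief in terms of rank).** For every model $M$ of $\mathsf{PA}$,
$$M\models\mathrm{Bel}(A,C)\quad\text{iff}\quad r_M(A\land\neg C)=0\ \text{ or }\ r_M(A\land\neg C)<r_M(A\land C).\tag{1}$$

*Proof.* Appendix A.1. ∎

In the standard model, the agent initially believes all arithmetical truths. If $A$ is false but consistent with $\mathsf{PA}$, then revision by $A$ yields $T_n+A$ for the greatest $n$ that makes this theory consistent. This is revision by a system of spheres in the sense of Grove [11], where the $n$th sphere consists of the models of $T_n$. It is also a Lewis counterfactual [17], with similarity measured by the quantifier complexity up to which a model agrees with the truth.

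Note that $\mathrm{Bel}$ is an effective operation on sentences. By Tarski's theorem, no single arithmetical predicate defines it.

## 3 Arithmetical Conditional Doxastic Logic

### 3.1 Language and semantics

**Definition 3.1 (Language).** We use the language of $\mathsf{CDL}$:
$$\varphi::=\bot\mid p\mid(\varphi\to\varphi)\mid B^\varphi\varphi .$$
Besides the Boolean abbreviations, we put
$$B\varphi:=B^\top\varphi,\qquad K\varphi:=B^{\neg\varphi}\bot,$$
$$\varphi\prec\psi:=\neg B^\psi\bot\land B^{\varphi\lor\psi}\neg\varphi,\qquad \varphi\preceq\psi:=\neg(\psi\prec\varphi).$$

**Definition 3.2 (Interpretations).** An *interpretation* $*$ assigns an arithmetical sentence to each propositional letter. It commutes with $\bot$ and $\to$, and
$$(B^\psi\varphi)^*:=\mathrm{Bel}(\psi^*,\varphi^*).$$
A formula $\varphi$ is *always provable* if $\mathsf{PA}\vdash\varphi^*$ for every $*$. It is *always true* if $\mathbb N\models\varphi^*$ for every $*$.

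By (1), $(K\varphi)^*$ is equivalent to $[0]\varphi^*$, and
$$M\models(\varphi\prec\psi)^*\quad\text{iff}\quad r_M(\varphi^*)<r_M(\psi^*).$$
We therefore read $\varphi\prec\psi$ as "$\varphi$ is less plausible than $\psi$."

### 3.2 The theory ACDL

**Definition 3.3 ($\mathsf{ACDL}$ and $\mathsf{ACDL}^\omega$).** The theory $\mathsf{ACDL}$ has the schemes in Table 1. Its rules are modus ponens (MP) and necessitation (MN): from $\varphi$ infer $B^\psi\varphi$.

The theory $\mathsf{ACDL}^\omega$ is the closure, under (MP) alone, of the $\mathsf{ACDL}$-theorems and all instances of
$$\text{(Cent)}\qquad B\varphi\leftrightarrow\varphi .$$

| Name | Scheme |
|---|---|
| (CL) | Classical tautologies |
| (K) | $B^\psi(\varphi\to\chi)\to(B^\psi\varphi\to B^\psi\chi)$ |
| (Succ) | $B^\psi\psi$ |
| (KM) | $B^\psi\bot\to B^{\psi\land\varphi}\bot$ |
| (RM) | $\neg B^\psi\neg\varphi\to(B^\psi\chi\to B^{\psi\land\varphi}\chi)$ |
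| (Inc) | $B^{\psi\land\varphi}\chi\to B^\psi(\varphi\to\chi)$ |
| (Comm) | $B^{\psi\land\varphi}\chi\to B^{\varphi\land\psi}\chi$ |
| (WI) | $(\varphi\preceq\psi)\to\big((\neg(\varphi\preceq\psi))\preceq\varphi\big)$ |
| (SI) | $(\varphi\prec\psi)\to\big((\neg(\varphi\prec\psi))\preceq\psi\big)$ |
| (Löb) | $(\psi\prec\varphi)\to\big(\psi\prec(\varphi\land(\varphi\preceq\psi))\big)$ |

*Table 1. The axiom schemes of $\mathsf{ACDL}$.*

The first seven schemes and the two rules come from the axiomatization of $\mathsf{CDL}$ in [3]. They express the AGM laws. The last three replace the remaining schemes of $\mathsf{CDL}$:
$$\text{(PI)}\ \ B^\psi\chi\to B^\varphi B^\psi\chi,\qquad \text{(NI)}\ \ \neg B^\psi\chi\to B^\varphi\neg B^\psi\chi,\qquad \text{(WCon)}\ \ B^\psi\bot\to\neg\psi .$$

(WI) and (SI) are introspection principles for weak and strict comparisons. Each bounds how plausible the agent can find the denial of one of her own comparisons. (Löb) says that if $\varphi$ is more plausible than $\psi$, then so is "$\varphi$ holds, but I do not find it more plausible than $\psi$." For $\psi=\bot$, this is Löb's axiom for $K$. Finally, (Cent) is a form of Lewis's centering condition.

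These are our main results.

**Theorem 3.4 (Arithmetical soundness and completeness).** A formula is always provable if and only if it is a theorem of $\mathsf{ACDL}$.

**Theorem 3.5 (The true principles).** A formula is always true if and only if it is a theorem of $\mathsf{ACDL}^\omega$.

**Theorem 3.6 (Complexity).** $\mathsf{ACDL}$ and $\mathsf{ACDL}^\omega$ are PSPACE-complete.

*Proofs.* Appendix A.2. ∎

A formula records only the order of certain ranks, while the ranks themselves can be arbitrarily large. The completeness proof places the relevant ranks on consecutive levels. The schemes (WI) and (SI) allow this to be done coherently through all nestings, and (Löb) makes the process terminate. A Solovay construction then transfers the resulting finite structure to arithmetic.

### 3.3 Relationship to CDL

The agent keeps her beliefs about revision by $\psi$ whenever she learns something more plausible than $\psi$.

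**Theorem 3.7 (Guarded introspection).** $\mathsf{ACDL}$ derives
$$(\psi\prec\varphi)\to(B^\psi\chi\to B^\varphi B^\psi\chi)\qquad\text{and}\qquad(\psi\prec\varphi)\to(\neg B^\psi\chi\to B^\varphi\neg B^\psi\chi).$$
With $\preceq$ in place of $\prec$, the second scheme is not always true.

The models of $\mathsf{CDL}$ cannot be adapted to $\mathsf{ACDL}$ by letting the ordering vary from world to world. Let a *plausibility frame* assign to each world $w$ a set $W_w$ of worlds with a total, well-founded plausibility preorder. Here $B^\psi\varphi$ holds at $w$ when the most plausible $\psi$-worlds of $W_w$ satisfy $\varphi$.

**Theorem 3.8 (No frame semantics).** $\mathsf{ACDL}$ is not the logic of any class of plausibility frames.

*Proofs.* Appendix A.3. ∎

### 3.4 Relationship to GLP

The logic $\mathsf{GLP}$ has modalities $[0],[1],\dots$, each obeying the Gödel–Löb logic $\mathsf{GL}$. Its further axioms are $[n]\alpha\to[n+1]\alpha$ and $\langle n\rangle\alpha\to[n+1]\langle n\rangle\alpha$. Under the reading of Definition 2.1, its theorems are exactly the polymodal formulas that are always provable [6, 13, 14].

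**Theorem 3.9 (The levels are definable).** Let $\lambda_0:=\bot$ and $\lambda_{n+1}:=(\top\preceq\lambda_n)$.

1. For every model $M$ of $\mathsf{PA}$ and every interpretation,
$$r_M\big((\top\preceq\varphi)^*\big)=\min\{r_M(\varphi^*)+1,\ r_M(\top)\}.$$
2. Translate $[n]\alpha$ recursively as $(\neg\alpha)\preceq\lambda_n$. A polymodal formula is a theorem of $\mathsf{GLP}$ if and only if its translation is a theorem of $\mathsf{ACDL}$.
3. No polymodal formula is $\mathsf{PA}$-provably equivalent to $Bp$ under every interpretation.

*Proof.* Appendix A.3. ∎

So introspection lets a purely qualitative language count levels of plausibility. Moreover, $\mathsf{GLP}$, with its infinitely many modalities, is a proper fragment of a logic with one modal connective and finitely many schemes.

## 4 Justification terms

The language of $\mathsf{JCDL}$ [3] has terms $t::=c_\varphi\mid(t\cdot t)\mid(t+t)$, and it has formulas $t:^\psi\varphi$ in place of $B^\psi\varphi$. The formula $c_\varphi:^\psi\varphi$ is abbreviated $\dot B^\psi\varphi$. We read $c_\varphi$ as the one-line derivation of $\varphi$ from itself, application as modus ponens, and sum as the pooling of derivations.

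**Definition 4.1 (Terms as derivations).** The finite family $P(t,\varphi)$ of *premise sets* is given by
$$P(c_\chi,\varphi)=\begin{cases}\{\{\varphi\}\}&\text{if }\chi=\varphi,\\ \emptyset&\text{otherwise,}\end{cases}\qquad P(t+s,\varphi)=P(t,\varphi)\cup P(s,\varphi),$$
$$P(t\cdot s,\varphi)=\{X\cup Y\mid X\in P(t,\chi\to\varphi)\text{ and }Y\in P(s,\chi)\text{ for some }\chi\}.$$
Interpretations are defined on this language by
$$(t:^\psi\varphi)^*:=\bigvee_{X\in P(t,\varphi)}\ \bigwedge_{\chi\in X}\mathrm{Bel}(\psi^*,\chi^*).$$
The theory $\mathsf{JACDL}$ has the schemes and rules of $\mathsf{ACDL}$, written with $\dot B$, together with
$$\text{(Der)}\qquad t:^\psi\varphi\ \leftrightarrow\bigvee_{X\in P(t,\varphi)}\ \bigwedge_{\chi\in X}\dot B^\psi\chi .$$
The theory $\mathsf{JACDL}^\omega$ is obtained from it as in Definition 3.3.

Thus $t:^\psi\varphi$ says that $t$ contains a derivation of $\varphi$ whose premises are believed after revision by $\psi$. This departs from [3], where an admissible reason survives whenever its conclusion does. For us, $c_{q\to p}\cdot c_q$ ceases to justify $p$ when $q$ is given up, even if $p$ is still believed.

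**Theorem 4.2 (Completeness with terms).** In this language, the always provable formulas are the theorems of $\mathsf{JACDL}$, and the always true formulas are the theorems of $\mathsf{JACDL}^\omega$. Both theories are decidable.

*Proof.* Appendix A.4. ∎

## 5 Conclusion

An agent who iterates introspection over $\mathsf{PA}$ obeys the AGM part of $\mathsf{CDL}$ without change. Three further schemes account for every principle that $\mathsf{PA}$ can verify about her nested conditional beliefs, and the resulting logic has the same complexity as $\mathsf{GL}$. We leave open whether $\mathsf{ACDL}$ has Craig interpolation, and how to axiomatize the language of Section 4 when it is given variables ranging over arbitrary sets of derivations.

## Appendix A: Technical results

### A.1 Results for the hierarchy

**Proof of Theorem 2.4.** The right side of (1) says that either $M\models[0](A\to C)$, or
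$$M\models\langle n\rangle A\land[n](A\to C)$$
for some standard $n$. It suffices to show that if some $n>k$ has this property, then so does $k$.

By (F2), $M\models\langle k\rangle A$. Boolean combinations of $A$ and $C$ are $\Sigma_{k+1}$. If $M\models A\land\neg C$, then (F3) and (F2) give $[n](A\land\neg C)$. This yields $[n]\bot$, contrary to $\langle n\rangle A$. Hence $M\models A\to C$, and (F3) gives $M\models[k](A\to C)$. ∎

### A.2 Results for ACDL

**Proof of soundness in Theorems 3.4 and 3.5.** Fix a model $M$ of $\mathsf{PA}$ and write $r$ for $r_M$.

Given finitely many sentences, consider their complete conjunctions of positive rank, with higher rank counting as more plausible. For Boolean combinations of these sentences, (1) is the usual truth condition in this finite, possibly empty, plausibility ordering. So the first seven schemes hold in $M$. Rule (MN) preserves being always provable by (F1).

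We use $\prec$ and $\preceq$ also for the corresponding operations on arithmetical sentences. Put $\langle-1\rangle C:=\top$. The following sentences hold in every model of $\mathsf{PA}$, and are therefore provable:
$$[n]\neg A\land\langle n-1\rangle C\to(A\preceq C),\qquad [n]\neg A\land\langle n\rangle C\to(A\prec C).\tag{2}$$
The first antecedent is $\Sigma_{n+1}$ and the second is $\Sigma_{n+2}$.

*(WI).* Suppose $r(A)\leq r(C)$. If $r(A)=\infty$, the consequent is trivial. Otherwise let $n=r(A)$. By (2) and (F3), $M\models[n](A\preceq C)$. So $r(\neg(A\preceq C))\leq r(A)$.

*(SI).* Suppose $n=r(A)<r(C)$. By (2) and (F3), $M\models[n+1](A\prec C)$. So
$$r(\neg(A\prec C))\leq r(A)+1\leq r(C).\tag{3}$$

*(Löb).* Suppose $n\leq r(C)$ and $n<r(A)$. Then $M$ satisfies $\langle n\rangle(A\land[n]\neg A)$ by (F1), and $[n]\langle n-1\rangle C$ by (F3). Using (2), we obtain
$$r\big(A\land(A\preceq C)\big)>n.\tag{4}$$
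The case $n=r(C)$ gives (Löb).

Finally, each $T_n$ is sound, and each true sentence is a theorem of some $T_n$. So $r_{\mathbb N}(A)=\infty$ if and only if $A$ is true. By (1), (Cent) is always true. ∎

We turn to completeness. "Consistent" means $\mathsf{ACDL}$-consistent. For a maximal consistent set $\Gamma$, write $\varphi\preceq_\Gamma\psi$ when $(\varphi\preceq\psi)\in\Gamma$, and similarly for $\prec_\Gamma$.

**Lemma A.1 (Comparison).** Let $\Gamma$ be maximal consistent.

1. $\preceq_\Gamma$ is a total preorder with strict part $\prec_\Gamma$.
2. If $\vdash\varphi\to\psi$, then $\varphi\preceq_\Gamma\psi$.
3. If $\varphi\preceq_\Gamma\chi$ and $\psi\preceq_\Gamma\chi$, then $(\varphi\lor\psi)\preceq_\Gamma\chi$.
4. $B^\psi\chi\in\Gamma$ if and only if $(\psi\land\neg\chi)\preceq_\Gamma\bot$ or $(\psi\land\neg\chi)\prec_\Gamma(\psi\land\chi)$.

*Proof.* In [3], And, Or, Cautious Monotonicity, Left Logical Equivalence, Right Weakening, and Supraclassicality are derived from the first seven schemes and the two rules alone. Together with (Succ) and (RM), they make "$B^\psi\chi\in\Gamma$" a rational consequence relation. By Lehmann and Magidor [16], every such relation is defined by a ranked model.

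Apply this to the Boolean combinations of any finitely many formulas. Number the best positions of the realized valuations by positive integers, with greater numbers for more plausible positions. Give unrealized valuations the number $0$, and give a formula the greatest number of a valuation satisfying it. We obtain a function $\rho$ with $\rho(\bot)=0$ and $\rho(\varphi\lor\psi)=\max\{\rho(\varphi),\rho(\psi)\}$ such that
$$B^\psi\chi\in\Gamma\quad\text{iff}\quad\rho(\psi\land\neg\chi)=0\ \text{ or }\ \rho(\psi\land\neg\chi)<\rho(\psi\land\chi).$$
It follows that $\varphi\prec_\Gamma\psi$ if and only if $\rho(\varphi)<\rho(\psi)$. This gives items 1, 3, and 4. For item 2, Supraclassicality gives $B^{\varphi\land\neg\psi}\bot$, so $\rho(\varphi\land\neg\psi)=0$. ∎

**Definition A.2 (States and systems).** Fix a finite set of *labels* and a number $N$. A *state* $x$ carries a set $\mathrm{tp}(x)$ of labels and a chain of sets of labels
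$$D_0(x)\supseteq D_1(x)\supseteq\dots\supseteq D_N(x).$$
A state $y$ is an *$(n,\alpha)$-witness* for $x$ if
$$\alpha\in\mathrm{tp}(y)\subseteq D_n(x),\qquad D_j(y)=D_j(x)\ \text{ for }j<n,\qquad D_n(y)\subsetneq D_n(x).\tag{5}$$
A *system* is a finite set $W$ of states that contains an $(n,\alpha)$-witness for $x$ whenever $x\in W$, $n\leq N$, and $\alpha\in D_n(x)$. A state $x$ is *centered* if $\mathrm{tp}(x)\subseteq D_N(x)$.

Intuitively, $\mathrm{tp}(x)$ lists the labels true at $x$, and $D_n(x)$ lists those consistent with stage $n$. Condition (5) depends on $x$ only through $D_0(x),\dots,D_n(x)$.

Now fix a formula $\theta$. Its *atoms* are its letters and its subformulas of the form $B^\psi\chi$. For an atom $\beta=B^\psi\chi$, put $\beta^+:=\psi\land\chi$ and $\beta^-:=\psi\land\neg\chi$. Let $\Lambda$ consist of $\top$ and all the formulas $\beta^\pm$, and let $N:=|\Lambda|$.

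A *$\theta$-state* $x$ consists of a truth assignment $v_x$ to the atoms and a chain of subsets of $\Lambda$, with $\mathrm{tp}(x)=\{\alpha\in\Lambda\mid v_x\models\alpha\}$. For each atom $\beta=B^\psi\chi$ we require:

- **(C1)** $v_x\models\beta$ if and only if $\beta^-\notin D_0(x)$ or some $D_n(x)$ contains $\beta^+$ but not $\beta^-$.
- **(C2)** $D_N(x)$ does not contain both $\beta^+$ and $\beta^-$.

Each maximal consistent set $\Gamma$ determines a state $x_\Gamma$. Its assignment is membership in $\Gamma$. Number the $\preceq_\Gamma$-classes of $\Lambda\cup\{\bot\}$ consecutively upwards, starting with $0$ for the class of $\bot$. Let $f_\Gamma(\alpha)$ be the number of the class of $\alpha$, and put
$$D_n(x_\Gamma):=\{\alpha\in\Lambda\mid f_\Gamma(\alpha)>n\}.$$
Then (C1) holds by Lemma A.1(4), and (C2) holds because $D_N(x_\Gamma)=\emptyset$. We call these $\theta$-states *canonical*. There are finitely many of them.

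**Lemma A.3 (Witnesses).** The canonical states form a system.

*Proof.* Let $\alpha\in D_n(x_\Gamma)$, and write $f=f_\Gamma$. Since $f(\alpha)>n$ and the classes are numbered consecutively, some $\gamma\in\Lambda\cup\{\bot\}$ has $f(\gamma)=n$. Let $\Theta$ consist of the following formulas, where $\eta$ and $\eta'$ range over $\Lambda\cup\{\bot\}$:

- (i) $\neg\eta$, whenever $f(\eta)\leq n$;
- (ii) $\eta\preceq\eta'$, whenever $f(\eta)\leq n$ and $f(\eta)\leq f(\eta')$;
- (iii) $\eta\prec\eta'$, whenever $f(\eta)<f(\eta')\leq n$.

Each $\xi\in\Theta$ satisfies $(\neg\xi)\preceq_\Gamma\gamma$. This is immediate for (i). It follows from (WI) for (ii), and from (SI) for (iii). By Lemma A.1 and (Löb),
$$\Big(\neg\bigwedge\Theta\Big)\ \preceq_\Gamma\ \gamma\ \prec_\Gamma\ \big(\alpha\land(\alpha\preceq\gamma)\big).$$
By Lemma A.1(2), the formula on the right does not provably imply the formula on the left. So $\Theta\cup\{\alpha,\ \alpha\preceq\gamma\}$ extends to a maximal consistent set $\Delta$.

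By (i), we have $\alpha\in\mathrm{tp}(x_\Delta)\subseteq D_n(x_\Gamma)$. By (ii) and (iii), the formulas with $f\leq n$ are ordered in $\Delta$ as they are in $\Gamma$, and all other labels are at least as plausible as $\gamma$ in $\Delta$. Hence $f_\Delta(\eta)=f(\eta)$ when $f(\eta)\leq n$, and $f_\Delta(\eta)\geq n$ otherwise.

It follows that the two chains agree below $n$ and that $D_n(x_\Delta)\subseteq D_n(x_\Gamma)$. This inclusion is strict, since $\alpha\preceq_\Delta\gamma$ gives $\alpha\notin D_n(x_\Delta)$. ∎

The next lemma adapts Solovay's construction [20] in the many-level form developed for $\mathsf{GLP}$ by Japaridze, Ignatiev, and Beklemishev [6, 13, 14].

**Lemma A.4 (Embedding).** Let $W$ be a system with a centered state $o$. There are sentences $S_x$ for $x\in W$ such that, writing $S[\alpha]:=\bigvee\{S_x\mid\alpha\in\mathrm{tp}(x)\}$:

- (a) $\mathsf{PA}$ proves that exactly one $S_x$ holds.
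- (b) For $n\leq N$, the theory $\mathsf{PA}+S_x$ proves $\langle n\rangle S[\alpha]$ if $\alpha\in D_n(x)$, and it proves $[n]\neg S[\alpha]$ otherwise.
- (c) $\mathsf{PA}+S_x$ proves $[0]\neg S_z$ whenever $D_0(z)\not\subseteq D_0(x)$.
- (d) $S_o$ is true.

*Proof.* Fix an ordering of the labels and a choice of witnesses. We define a walk on $W$ in phases $0,\dots,N$, each of which runs through the times $t=0,1,2,\dots$. Phase $0$ starts at $o$, and phase $n+1$ starts at the limit of phase $n$.

Suppose the walk is at $x$ at time $t$ of phase $n$. If $t$ codes an $n$-proof of $\neg S[\alpha]$ for some $\alpha\in D_n(x)$, take the first such $\alpha$ and move to the chosen $(n,\alpha)$-witness for $x$. Otherwise stay at $x$. The sentence $S_x$ says that $x$ is the limit of phase $N$. These sentences exist by the simultaneous diagonal lemma.

For a given starting state, phase $n$ is primitive recursive in the $n$-proof relation. So its graph is $\Delta_{n+1}$ in $\mathsf{PA}$, and the statement that it has a given limit is $\Sigma_{n+2}$. Taking a finite disjunction over the possible limits of the earlier phases, we see that
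$$R_{n,y}:=\text{“phase }n\text{ of the walk visits }y\text{”}$$
is $\Sigma_{n+1}$.

Each move in phase $n$ strictly shrinks $D_n$. So $\mathsf{PA}$ proves that every phase has a unique limit, which gives (a). By (5), $\mathsf{PA}$ also proves the following three facts.

- **(W1)** Moves in phases after $n$ do not change $D_n$.
- **(W2)** If phase $n$ visits $y$, then every state $z$ entered by a subsequent move satisfies $\mathrm{tp}(z)\subseteq D_n(y)$ and $D_n(z)\subseteq D_n(y)$.
- **(W3)** If phase $n$ visits $y\neq o$, then $[n]\neg S_y$.

For (W2), a subsequent move from $u$ to $z$ occurs in a phase $n'\geq n$. So $\mathrm{tp}(z)\subseteq D_{n'}(u)\subseteq D_n(u)$ and $D_n(z)\subseteq D_n(u)$. For (W3), the walk entered $y$ in some phase $j\leq n$, on a $j$-proof of $\neg S[\eta]$ with $\eta\in\mathrm{tp}(y)$. This gives $[j]\neg S_y$, and (F2) applies.

For (b) and (c), reason in $\mathsf{PA}+S_x$ by cases on the limit $y$ of phase $n$. By (W1), $D_n(y)=D_n(x)$.

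Let $\alpha\in D_n(y)$. If $\neg S[\alpha]$ had an $n$-proof, it would have arbitrarily large ones, and phase $n$ would leave $y$. So $\langle n\rangle S[\alpha]$ holds.

Now let $\alpha\notin D_n(y)$. By (F3), we have $[n]R_{n,y}$. Hence (W2) gives
$$[n]\Big(S_y\lor\bigvee\{S_z\mid\mathrm{tp}(z)\subseteq D_n(y)\}\Big).$$
If $y=o$, then $\mathrm{tp}(y)\subseteq D_n(y)$, because $o$ is centered. If $y\neq o$, then (W3) removes the disjunct $S_y$. In both cases (a) yields $[n]\neg S[\alpha]$. This proves (b).

For $n=0$, the sentence $[0]R_{0,y}$ and (W2) also give $[0]\bigvee\{S_z\mid D_0(z)\subseteq D_0(y)\}$. This proves (c).

Finally, if $S_x$ were true for some $x\neq o$, then (W3) would give $T_N\vdash\neg S_x$. Since $T_N$ is sound, (d) follows. ∎

**Lemma A.5 (Counterexamples).** Let $W$ be a system of $\theta$-states, and let $x\in W$ satisfy $v_x\not\models\theta$. Then $\theta$ is not always provable. If $x$ is centered, then $\theta$ is not always true.

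*Proof.* For the second claim, apply Lemma A.4 to $W$ with $o:=x$, and put $U:=W$.

For the first claim, take a new label $\#$ and add two states to $W$. The state $x'$ has the assignment and chain of $x$, but $\mathrm{tp}(x')=\mathrm{tp}(x)\cup\{\#\}$. The state $o$ has
$$\mathrm{tp}(o)=\emptyset,\qquad D_0(o)=\{\#\}\cup\bigcup_{y\in W}\mathrm{tp}(y),\qquad D_n(o)=\emptyset\ \text{ for }n\geq1 .$$
Put $U:=W\cup\{x'\}$. Every $y\in U$ has $D_0(y)\subseteq D_0(o)\setminus\{\#\}$, because each member of $D_0(y)$ has a witness in $W$. So the members of $U$ supply the witnesses for $o$. The witnesses for $x$ serve for $x'$. Thus $U\cup\{o\}$ is a system in which $o$ is centered, and we apply Lemma A.4 to it.

In both cases let $G:=\bigvee_{y\in U}S_y$. Then $\mathsf{PA}\vdash G\to[0]G$, by (a) and (c). Define
$$p^*:=\bigvee\{S_y\mid y\in U\text{ and }v_y\models p\}.$$

We claim that for every $y\in U$ and every subformula $\varphi$ of $\theta$, the theory $\mathsf{PA}+S_y$ proves $\varphi^*$ if $v_y\models\varphi$, and proves $\neg\varphi^*$ otherwise. The proof is by induction on $\varphi$. Letters and Boolean connectives are immediate.

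Let $\beta=B^\psi\chi$. By the induction hypothesis,
$$\mathsf{PA}\vdash G\to\big((\beta^\pm)^*\leftrightarrow S[\beta^\pm]\big).$$
Let $M\models\mathsf{PA}+S_y$. Then $M\models[0]G$. So (b) gives, for every $n\leq N$,
$$r_M\big((\beta^\pm)^*\big)>n\quad\text{iff}\quad\beta^\pm\in D_n(y).$$
By (C2), the smaller of the two ranks is at most $N$. Therefore $r_M((\beta^-)^*)<r_M((\beta^+)^*)$ if and only if some $D_n(y)$ contains $\beta^+$ but not $\beta^-$. Also, $r_M((\beta^-)^*)=0$ if and only if $\beta^-\notin D_0(y)$. By (1) and (C1), $M\models\beta^*$ if and only if $v_y\models\beta$. This proves the claim.

For the second claim of the lemma, $S_x$ is true by (d), so $\theta^*$ is false. For the first, (d) and (b) show that $\langle0\rangle S[\#]$ is true. Thus $\mathsf{PA}+S_{x'}$ is consistent, and it proves $\neg\theta^*$. ∎

**Proof of completeness in Theorem 3.4.** If $\theta$ is not a theorem, some maximal consistent set $\Gamma$ contains $\neg\theta$. By Lemma A.3, we may apply Lemma A.5 to the canonical states, with $x=x_\Gamma$. ∎

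**Proof of completeness in Theorem 3.5.** Let
$$Z_\theta:=\bigwedge_{\alpha\in\Lambda}(B\neg\alpha\leftrightarrow\neg\alpha).$$
This is a conjunction of instances of (Cent). It suffices to show that if $\theta$ is always true, then $\mathsf{ACDL}\vdash Z_\theta\to\theta$.

Suppose that a maximal consistent set $\Gamma$ contains $Z_\theta$ and $\neg\theta$. Put $x:=x_\Gamma$ and $m:=f_\Gamma(\top)$. The conjunct for $\alpha=\top$ gives $m\geq1$. By Lemma A.1, $B\neg\alpha\in\Gamma$ then holds if and only if $\alpha\prec_\Gamma\top$. So $Z_\theta$ says that the labels in $\Gamma$ are exactly those of the highest class. That is,
$$D_{m-1}(x)=\mathrm{tp}(x)\qquad\text{and}\qquad D_m(x)=\emptyset .$$

For $m-1\leq j\leq N$, let $x_j$ have the assignment of $x$ and the chain
$$D_i(x_j):=\begin{cases}D_i(x)&\text{if }i<m,\\ \mathrm{tp}(x)&\text{if }m\leq i\leq j,\\ \emptyset&\text{if }i>j.\end{cases}$$
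In particular, $x_{m-1}=x$. Repeating a set in the chain does not affect (C1). Condition (C2) holds because $\mathrm{tp}(x)$ cannot contain both $\beta^+$ and $\beta^-$. So each $x_j$ is a $\theta$-state.

At levels $n<m$, the witnesses for $x$ serve for $x_j$. At levels $m\leq n\leq j$, the state $x_{n-1}$ is a witness for every label in $D_n(x_j)$. So the canonical states together with the $x_j$ form a system. Its state $x_N$ is centered and falsifies $\theta$. By Lemma A.5, $\theta$ is not always true. ∎

**Proof of Theorem 3.6.** The corresponding upper bound for $\mathsf{GLP}$ is due to Shapirovsky [18]. We give a direct algorithm.

Call a decreasing sequence $(D_0,\dots,D_n)$ of subsets of $\Lambda$, with $n\leq N$, *supported* if for every $\alpha\in D_n$ there is a $\theta$-state $y$ such that:

- $y$ satisfies (5) with respect to $(D_0,\dots,D_n)$ and $\alpha$; and
- $(D_0(y),\dots,D_j(y))$ is supported for every $j$ with $n\leq j\leq N$.

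Since $D_j(y)\subsetneq D_n$ for these $j$, this is a recursion on the size of the last set. Its depth is at most $|\Lambda|+1$. Each call searches through objects of polynomial size, so being supported is decidable in polynomial space.

Call a $\theta$-state *good* if every initial segment of its chain is supported. The good states form a system: the witness $y$ above shares its segments ending below $n$ with the state that it serves, and its other segments are supported by definition. Every canonical state is good, by Lemma A.3 and induction on the size of the last set of a segment.

By Lemma A.5 and soundness, $\theta$ is therefore a non-theorem of $\mathsf{ACDL}$ if and only if some good state falsifies it. This can be tested in polynomial space. The preceding proof reduces $\mathsf{ACDL}^\omega$ to $\mathsf{ACDL}$ by $\theta\mapsto(Z_\theta\to\theta)$.

For hardness, replace $\Box$ by $K$. By Solovay's theorem that $\mathsf{GL}$ is the logic of $[0]$ in $\mathsf{PA}$ [20], together with Theorem 3.4, this reduces $\mathsf{GL}$ to $\mathsf{ACDL}$. The logic $\mathsf{GL}$ is PSPACE-hard [8]. Finally, $\theta$ is always provable if and only if $K\theta$ is always true, so $\mathsf{ACDL}$ reduces to $\mathsf{ACDL}^\omega$. ∎

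### A.3 Results relating ACDL to CDL and GLP

**Proof of Theorem 3.7.** By Theorem 3.4, it suffices to verify the two schemes in each model $M$ of $\mathsf{PA}$. Suppose $n=r_M(\psi^*)<r_M(\varphi^*)$. Both $(\psi\land\chi)^*$ and $(\psi\land\neg\chi)^*$ have rank at most $n$. For $j\leq n$, the statement that a sentence $A$ has rank $j$ is $[j]\neg A\land\langle j-1\rangle A$, which is $\Sigma_{n+1}$.

Let $E$ be whichever of $(B^\psi\chi)^*$ and its negation holds in $M$. By (1) and (F3), $M\models[n]E$. Since also $M\models\langle n\rangle\varphi^*$, we obtain $M\models\mathrm{Bel}(\varphi^*,E)$.

For the last claim, take $\varphi=\psi=p$ and $\chi=\bot$, with $p^*=[0]\bot$. By Gödel's second theorem, $p^*$ is consistent with $\mathsf{PA}$, so $\neg\mathrm{Bel}(p^*,\bot)$ is true. But $\mathsf{PA}\vdash p^*\to\mathrm{Bel}(p^*,\bot)$. Hence $\mathrm{Bel}(p^*,\neg\mathrm{Bel}(p^*,\bot))$ is false. ∎

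**Proof of Theorem 3.8.** Suppose that a frame validates $\mathsf{ACDL}$ and that $v$ is strictly more plausible than $u$ in some $W_w$. Make $p$ true only at $v$ and $q$ true only at $u$. Then $w$ satisfies $\bot\prec q$ and $q\prec p$.

By (Löb) applied to $\bot\prec p$ at $w$, the world $v$ satisfies $p\preceq\bot$. By (SI) and (WI) at $w$, every world of $W_w$ that falsifies $\bot\prec q$ or $q\preceq p$ is at most as plausible as $u$. So $v$ satisfies $\bot\prec q$, $q\preceq p$, and $p\preceq\bot$, which is impossible.

Thus every frame for $\mathsf{ACDL}$ validates $\neg((\bot\prec q)\land(q\prec\top))$. This formula is not a theorem, because it is false when $q^*=[0]\bot$. ∎

**Proof of Theorem 3.9.** For item 1, put $C=\varphi^*$. Applying (4) with $A=\top$ gives the lower bound. No rank exceeds $r_M(\top)$. If $r_M(C)<r_M(\top)$, then (3), applied to $C\prec\top$, gives the upper bound $r_M(C)+1$.

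For item 2, item 1 gives $r_M(\lambda_n^*)=\min\{n,r_M(\top)\}$. So $((\neg\alpha)\preceq\lambda_n)^*$ is provably equivalent to $[n]\alpha^*$. Now apply Theorem 3.4 and the arithmetical soundness and completeness of $\mathsf{GLP}$.

For item 3, suppose that $\alpha$ is such a formula and that its modalities have indices at most $m$. By the arithmetical completeness of $\mathsf{GLP}$, that logic proves
$$\langle m+1\rangle\top\land[m+1]p\to\alpha\qquad\text{and}\qquad\langle m+1\rangle\top\land[m+1]\neg p\to\neg\alpha .$$
Fix an interpretation in which $p^*$ is a sentence $A$ independent of $T_{m+1}$. For any sentence $E$, the facts (F1)–(F3) show that $\mathsf{GLP}$ remains sound if every modality $[n]$ with $n>m$ is reread as $[n](E\to\cdot\,)$. This does not change $\alpha^*$. Taking $E=A$ makes the first antecedent true, so $\alpha^*$ is true. Taking $E=\neg A$ makes the second antecedent true, so $\alpha^*$ is false. This is a contradiction. ∎

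### A.4 Results for JACDL

**Proof of Theorem 4.2.** We have $(\dot B^\psi\chi)^*=\mathrm{Bel}(\psi^*,\chi^*)$. So (Der) holds by definition, and the rest of soundness is proved as before.

By Left Logical Equivalence and Right Weakening, provably equivalent formulas may be exchanged in both arguments of $\dot B$. Use these rules and (Der) in an induction on length, counting the subscripts of certificates. This effectively transforms every formula into a provably equivalent one built from letters by Boolean connectives and $\dot B$ alone.

Such a formula is a formula of Definition 3.1 with $\dot B$ written for $B$, and it has the same interpretations. Writing $\dot B$ for $B$ also turns derivations in $\mathsf{ACDL}$ or $\mathsf{ACDL}^\omega$ into derivations in $\mathsf{JACDL}$ or $\mathsf{JACDL}^\omega$. The result follows from Theorems 3.4–3.6. ∎
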